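# Global Training Convergence of Softmax Attention for In-Context Classification of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers can classify new data from labelled examples in their prompt. For Gaussian mixtures, Shen et al. (2025) proved that gradient descent learns this ability, assuming linear attention, infinitely many training tasks, balanced classes and means of equal norm. We prove such a theorem for a softmax attention layer trained on finitely many prompts of finite length, with unbalanced classes. Once the prompt length $N$ exceeds a constant, the empirical loss has, with high probability, exactly one stationary point, and gradient descent converges to it linearly from every initialization. Two fixed changes to the readout give a bias of $O(1/N)$ and remove the equal-norm assumption. Without them the bias decays more slowly, and we determine its exponent: for balanced classes and bounded means it is $(\sqrt5-1)/2$. A test prompt with $M$ examples and $c$ classes adds an error of the optimal order $\sqrt{c/M}$.

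## 1 Introduction

Large transformers perform in-context learning (ICL): they solve a new task from demonstrations, with their weights held fixed (Brown et al., 2020). Following Garg et al. (2022), much of the theory asks how training produces this behaviour on simple statistical problems. For regression, convergence has been proved for linear attention (Zhang et al., 2024) and, in several regimes, for softmax attention (Huang et al., 2024; Chen et al., 2024; Boursier and Boyer, 2025). Appendix A reviews further work.

For classification of Gaussian mixtures with covariance $\Lambda$, Shen et al. (2025) train one block of a linear attention layer on the population loss, which is convex. They show that gradient descent converges linearly to a minimizer within $O(1/N)$ of a multiple of $\Lambda^{-1}$, and that the inference error is $O(c^2/N+c^{3/2}/\sqrt M)$. They name softmax attention and weaker data assumptions as open directions.

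Later work addresses parts of these questions. Yoon and Yun (2026) bound the classification error of linear attention on unbalanced test prompts. Gabet et al. (2026) train softmax attention on one fixed binary task with an infinite prompt, and prove convergence near the optimum or on an invariant subspace. To our knowledge, no global convergence theorem is known for softmax attention on this problem at finite prompt length.

The difficulty is that the infinite-prompt approximation is not uniform in the weights. At any fixed $N$, large weights make the layer attend to a few extreme examples, so a global theorem has to control that regime too. Our contributions are as follows.

- **Global convergence.** We train the whole key-query matrix of a softmax layer on $B$ tasks, whose class proportions, means and covariances may all vary. Gradient descent converges linearly to the global minimizer from every initialization. Neither the required prompt length nor the step size depends on the initialization (Theorem 3.4).
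- **The bias and its exact exponent.** When the tasks share $\Lambda$, the minimizer is within $O(1/N+1/\sqrt B)$ of the Bayes parameter, provided the attention temperature exceeds an explicit threshold. Below the threshold we find the exact, slower exponent in $N$, including for the task distribution of Shen et al. (Theorems 3.4 and 3.5).
- **Inference.** The trained layer recovers the label distribution for arbitrary class proportions and, with a corrected readout, arbitrary means. The test-prompt term improves from $c^{3/2}/\sqrt M$ to the optimal $\sqrt{c/M}$ (Theorem 3.7).

## 2 Preliminaries

**Notations.** We write $[c]=\{1,\dots,c\}$ and $\mathbf e_k$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the operator norm. The cross-entropy of logits $z$ at label $k$ is $\ell(z,k)=\log\sum_je^{z_j}-z_k$.

### 2.1 Single-layer transformer

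A prompt consists of examples $(x_i,y_i)\in\mathbb R^d\times[c]$, $i\in[N]$, and a query $q\in\mathbb R^d$. Let $I_k=\{i:y_i=k\}$ and $N_k=|I_k|$. The embedding and the layer are

$$
E=\begin{pmatrix}x_1&\cdots&x_N&q\\ \mathbf e_{y_1}&\cdots&\mathbf e_{y_N}&0\end{pmatrix},\qquad
\mathrm{Attn}(E)=E+W^VE\,\mathrm{softmax}\Big(\frac{E^\top W^{KQ}E}{\rho}\Big).
$$

The softmax acts on columns, and $\rho\ge1$ is a fixed temperature. We fix the value matrix as Shen et al. do, and leave the key-query matrix unrestricted:

$$
W^V=\begin{pmatrix}0&0\\0&I_c\end{pmatrix},\qquad W^{KQ}=\begin{pmatrix}W&*\\K&*\end{pmatrix},\qquad W\in\mathbb R^{d\times d},\ K\in\mathbb R^{c\times d}.
$$

Let $\Theta=(W,K)$, and let $A(\Theta)\in\mathbb R^c$ be the label block of the last output column. Thus $A_k$ is the attention that the query pays to class $k$. For a fixed $\lambda\in\{0,1\}$, the prediction is $\widehat y=\mathrm{softmax}(z(\Theta))$, where

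$$
z_k(\Theta)=\log\frac{N_k}{N}+(Kq)_k+\rho\log\Big(\frac1{N_k}\sum_{i\in I_k}e^{x_i^\top Wq/\rho}\Big)-\frac{\lambda}{2N_k}\sum_{i\in I_k}x_i^\top Wx_i, \tag{1}
$$

and $z_k=-\infty$ if $N_k=0$. This formula covers three readouts.

- With $\rho=1$ and $\lambda=0$, we have $\widehat y=A/\|A\|_1$. We call this the *standard readout*.
- With $\rho>1$ and $\lambda=0$, we have $\widehat y=\mathrm{softmax}(\rho\log A(\Theta)-(\rho-1)\log A(0))$. This uses a second, untrained head with uniform attention. For $K=0$ and equal counts $N_k$, the limit $\rho\to\infty$ is the linear model of Shen et al. with matrix $cW$.
- With $\lambda=1$, we also subtract half the average self-score $x_i^\top Wx_i$ of each class. This correction adds no parameters, but it is not part of standard attention. It is needed only for Bayes optimality when the means have unequal norms.

The starred blocks do not affect $\widehat y$, and neither does adding a common vector to all rows of $K$. Gradient descent on $W^{KQ}$ never moves in these directions. We therefore work in $\mathcal H=\{(W,K):\mathbf 1^\top K=0\}$.

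### 2.2 In-context learning framework

Each prompt comes from its own task. The model should output the conditional distribution $p$ of the query label $y$, given $q$ and the task. We measure the error by $\mathrm{TV}(\widehat y,p)=\frac12\|\widehat y-p\|_1$. This is at least the error $\max_k|\widehat y_k-p_k|$ used by Shen et al.

## 3 In-context multi-class classification

We treat all $c\ge2$ together, so binary classification is included.

### 3.1 Training procedure

**Definition 3.1.** A task is a triple $(\pi,\mu,\Lambda)$, where $\pi$ is a positive probability vector, $\mu=(\mu_1,\dots,\mu_c)\in\mathbb R^{d\times c}$ and $\Lambda\succ0$. A sample $(x,y)$ from it has $\mathbb P(y=k)=\pi_k$ and $x\mid y=k\sim\mathsf N(\mu_k,\Lambda)$. The task has *equal norms* if $\mu_k^\top\Lambda^{-1}\mu_k$ does not depend on $k$.

By Bayes' rule,

$$
p_k\propto\pi_k\exp\big(\mu_k^\top\Lambda^{-1}q-\tfrac12\mu_k^\top\Lambda^{-1}\mu_k\big). \tag{2}
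$$

**Assumption 3.2.** The $B$ training tasks are i.i.d. Given a task, its $N$ examples and its pair $(q,y)$ are i.i.d. samples from it. Moreover:

1. $\min_k\pi_k\ge\pi_{\min}$ for a constant $\pi_{\min}>0$, and $\|\Lambda\|$ is bounded.
2. $\|\mu\|$ has finite moments of all orders, and $\mathrm{Cov}(\mu_1-\mu_2)\succ0$.

Convergence needs only this assumption. The next one identifies the limit.

**Assumption 3.3.** All tasks have the same $\Lambda$. If $\lambda=0$, they also have equal norms.

In the *rotation model* of Shen et al., $\pi$ is uniform, $\Lambda$ is fixed, $\mu_1\sim\mathsf N(0,I_d)$, and $\mu_k=\Lambda^{1/2}U_k\Lambda^{-1/2}\mu_1$ for $k\ge2$, with independent uniform orthogonal matrices $U_k$. Since $\mathbb E[\mu_2\mid\mu_1]=0$, we have $\mathrm{Cov}(\mu_1-\mu_2)\succeq I_d$. This model therefore satisfies both assumptions.

A prompt that misses a class can have infinite loss, so we drop these exponentially rare prompts from training. Let $\mathcal A=\{\min_kN_k\ge1\}$ and $f(\Theta)=1_{\mathcal A}\,\ell(z(\Theta),y)$. With $f_\tau$ the loss of the $\tau$-th prompt, define

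$$
\widehat L(\Theta)=\frac1B\sum_{\tau=1}^Bf_\tau(\Theta),\qquad L(\Theta)=\mathbb Ef(\Theta).
$$

We allow $B=\infty$, meaning $\widehat L=L$. Under Assumption 3.3, define $\nu$ and $\gamma_*\ge0$ by

$$
\nu=\sup\big\{t\ge0:\mathbb E\,e^{t\,q^\top\Lambda^{-1}q/2}<\infty\big\},\qquad \gamma_*(1+\gamma_*)=\nu\rho^2. \tag{3}
$$

Bounded means give $\nu=1$. In the rotation model, $\|\Lambda^{-1/2}q\|$ is distributed as the norm of $\mathsf N(0,I_d+\Lambda^{-1})$, so $\nu=1/(1+\|\Lambda^{-1}\|_{\rm op})$.

**Theorem 3.4.** *Under Assumption 3.2, there are positive constants $N_0,\eta_0,\alpha,C$, depending only on the task distribution, $\rho$ and $\lambda$, with the following property. For all $N\ge N_0$ and $\log N\le B\le\infty$, there is an event $\mathcal E$ of probability at least $1-C/B$ for which the following hold.*

1. *On $\mathcal E$, the loss $\widehat L$ has exactly one stationary point $\Theta^*$ in $\mathcal H$, and it is the global minimizer. For every $\Theta^0\in\mathcal H$ and $0<\eta\le\eta_0$, the iterates $\Theta^{t+1}=\Theta^t-\eta\nabla\widehat L(\Theta^t)$ satisfy*
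$$
\|\Theta^t-\Theta^*\|^2\le e^{-t/\kappa}\|\Theta^0-\Theta^*\|^2,\qquad \kappa=\frac{\max\{1,\|\Theta^0-\Theta^*\|\}}{\eta\alpha}.
$$
*They are within $\varepsilon<1$ of $\Theta^*$ once $t\ge1+\frac2{\eta\alpha}\big(\|\Theta^0-\Theta^*\|+\log\frac1\varepsilon\big)$.*

2. *If Assumption 3.3 also holds, then for every $\gamma\in(0,1]$ with $\gamma<\gamma_*$,*
$$
\mathbb E\big[1_{\mathcal E}\,\|\Theta^*-(\Lambda^{-1},0)\|\big]=O\big(N^{-\gamma}+B^{-1/2}\big).
$$
*In particular, the bound is $O(1/N+1/\sqrt B)$ when $\rho^2>2/\nu$.*

The proof is in Appendix D.

**Proof sketch for Theorem 3.4.** As $N\to\infty$, the loss converges pointwise to the convex function

$$
\widetilde L(\Theta)=\mathbb E\,\ell(\log\pi+u(\Theta),y),\qquad u_k(\Theta)=\mu_k^\top Wq+(Kq)_k-\tfrac\lambda2\mu_k^\top W\mu_k. \tag{4}
$$

For large $W$, each logit is far from its infinite-prompt value. However, the discrepancy is nearly the same for all classes, and a common shift does not change the prediction. Lemma D.1 makes this precise: the attention-weighted mean of Gaussian noise concentrates uniformly over all temperatures, from uniform to hard attention.

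This has two consequences. First, three derivatives of $L$ are bounded uniformly in $N$, so $L$ inherits strong convexity on a fixed ball. Second, outside that ball the negative gradient points inward. Concentration transfers both facts to $\widehat L$ up to radius $\log^2N$, and a deterministic entropy bound covers all larger radii. For part 2, the attention weights have finite moments of order $1+\gamma$ for $\gamma<\gamma_*$, and this controls the gradient at $(\Lambda^{-1},0)$.

The next theorem shows that the exponent $\gamma_*$ and the threshold $\rho^2=2/\nu$ cannot be improved.

**Theorem 3.5.** *Let Assumptions 3.2 and 3.3 hold with $\lambda=0$, uniform $\pi$ and $B=\infty$. Suppose that the means are bounded or follow the rotation model. If $\rho^2<2/\nu$, then*

$$
\|\Theta^*-(\Lambda^{-1},0)\|=N^{-\gamma_*+o(1)},\qquad L(\Theta^*)-\mathbb E[-\log p_y]=N^{-\gamma_*+o(1)}.
$$

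The proof is in Appendix E. With the standard readout, $\gamma_*=(\sqrt5-1)/2$ for bounded means, and $\gamma_*=(\sqrt3-1)/2$ for the rotation model with $\Lambda=I_d$. So the $O(1/N)$ bias of linear attention does not carry over to the standard readout, and a larger constant temperature restores it.

### 3.2 In-context inference

**Assumption 3.6.** The test prompt has $M$ i.i.d. examples from a task $(\pi,\mu,\Lambda)$ with the training covariance, and an arbitrary fixed query $q$. If $\lambda=0$, the task has equal norms.

The test proportions $\pi$ are unrestricted and need not have occurred in training.

**Theorem 3.7.** *Under Assumption 3.6, every $\Theta\in\mathcal H$ and $M\ge1$ satisfy*

$$
\mathbb E\,\mathrm{TV}(\widehat y,p)\le C'\Big(\|\Theta-(\Lambda^{-1},0)\|+\sqrt{c/M}\Big).
$$

*Here $C'$ depends only on $\rho$, $\Lambda$, $\|q\|$ and $\max_k\|\mu_k\|$, and not on $c$ or $\pi$.*

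The proof is in Appendix F. Applying Theorem 3.4 with $\varepsilon=1/N$, and bounding $\mathrm{TV}$ by $1$ outside $\mathcal E$, gives the following.

**Corollary 3.8.** *Let Assumptions 3.2, 3.3 and 3.6 hold, with $\rho^2>2/\nu$, $N\ge N_0$ and $B\ge\log N$. After $O(\|\Theta^0\|+\log N)$ gradient steps of size $\eta_0$, the error averaged over training and test data is at most*

$$
O\big(1/N+1/\sqrt B\big)+C'\sqrt{c/M}.
$$

**Remark 3.9.** The order $\sqrt{c/M}$ is optimal. If all means are zero, then $p=\pi$, and estimating a distribution on $c$ points from $M\ge c$ samples has minimax total variation risk of this order (Han et al., 2015).

**Remark 3.10.** The linear layer of Shen et al. cannot satisfy Corollary 3.8, even with unrestricted weights. At $q=0$ its query token vanishes, so it predicts the uniform distribution. By (2), this is wrong in general when the proportions or the norms differ.

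## 4 Conclusion

For long enough prompts, gradient descent trains a softmax attention layer to its global optimum on Gaussian mixture classification, from any initialization and with finitely many tasks. The temperature determines how quickly this optimum approaches the Bayes parameter.

Some limitations remain. The convex linear model converges at every prompt length, whereas we need $N\ge N_0$. We do not track how $N_0$ and the training constants depend on $d$ and $c$, and they may be very large. As in Shen et al., the value matrix is fixed, there is one layer, and Bayes optimality requires a covariance shared by all tasks.

# Appendix

Appendix A discusses related work. Appendices B and C collect notation and standard tools. Appendices D, E and F prove Theorems 3.4, 3.5 and 3.7.

## A Related work

**Linear attention for classification.** We take the problem from Shen et al. (2025), together with the plan of comparing $L$ to an infinite-prompt loss and expanding the gradient at the Bayes parameter. Frei and Vardi (2025), Magen and Vardi (2025) and Yoon and Yun (2026) study the max-margin limit of training on separable tasks. Their bounds concern misclassification and are explicit in the dimension, while ours concern the full label distribution in fixed dimension. Rysmakhanov et al. (2026) derive high-dimensional predictions for logistic tasks.

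**Softmax attention.** The standard readout is a matching-network classifier (Vinyals et al., 2016), closely related to neighbourhood components analysis (Goldberger et al., 2004). Li et al. (2024) train a softmax layer to imitate the nearest-neighbour rule. Gabet et al. (2026) give the infinite-prompt formula behind (4) for $\lambda=0$, and observe that it reproduces the posterior under equal norms. Their training analysis also includes the value weights, which ours does not. Boursier and Boyer (2025) compare finite- and infinite-prompt gradient flows from a given initialization. Bohbot et al. (2025) study slow convergence of the attention output at fixed weights.

**Random energy model.** Within one class, the attention weights form the Gibbs measure of Derrida's (1981) model. Truncation near the maximum and domination by one large term are classical ideas there; see also Ben Arous et al. (2005). Giorlandino and Goldt (2025) use this model for attention at initialization. We prove the uniform estimates that we need directly.

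## B Additional notations

Constants $C$ may change between lines and never depend on $N$, $B$ or $\Theta$. A variable has *bounded moments* if each of its moments is bounded uniformly in $N\ge2$ and $\Theta$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The $\sigma$-field generated by the task and $q$ is $\mathcal F$.

Let $\mathrm{osc}(v)=\max_kv_k-\min_kv_k$, and write $v_k\equiv v'_k$ if $v_k-v'_k$ does not depend on $k$. The function $\ell(\cdot,k)$ is convex and invariant under $\equiv$. Its first three derivatives are bounded, and $|\langle\nabla\ell,v\rangle|\le\mathrm{osc}(v)$.

For $i\in I_k$, write $x_i=\mu_k+\Lambda^{1/2}g_i$. The $g_i$ are i.i.d. standard Gaussian vectors, independent of $\mathcal F$ and all labels. Put

$$
\theta=\Lambda^{1/2}Wq/\rho,\qquad\beta=\|\theta\|,\qquad w_i=e^{g_i^\top\theta-\beta^2/2},
$$
$$
\bar w_k=\frac1{N_k}\sum_{i\in I_k}w_i,\qquad\Gamma_k=\frac1{N_k}\sum_{i\in I_k}x_ix_i^\top-\mu_k\mu_k^\top-\Lambda.
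$$

Then (1) becomes

$$
z_k(\Theta)\equiv\log\frac{N_k}N+u_k(\Theta)+\rho\log\Big(\frac1{N_k}\sum_{i\in I_k}e^{g_i^\top\theta}\Big)-\frac\lambda2\langle W,\Gamma_k\rangle. \tag{5}
$$

The third term may be replaced by $\rho\log\bar w_k$.

Given $\mathcal F$ and $y$, Chernoff's bound gives $\mathbb P(N_k<N\pi_{\min}/2)\le e^{-N\pi_{\min}/8}$. Hence, uniformly over tasks, $\mathcal A^c$ is exponentially unlikely, $1_{\mathcal A}N/N_k$ has bounded moments, and $\mathbb E[1_{\mathcal A}|\log(N_k/(N\pi_k))|]\to0$. Given $\mathcal F$ and the labels, Lemma C.1 below bounds the $L^s$ norm of $\Gamma_k$ by $C_s(1+\|\mu_k\|)/\sqrt{N_k}$.

## C Useful lemmas

**Lemma C.1** (Marcinkiewicz–Zygmund inequality; von Bahr and Esseen, 1965). *For i.i.d. vectors in a fixed Euclidean space and $s\ge1$,*
$$
\mathbb E\Big\|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Big\|^s\le C_s\,n^{-\min\{s-1,\,s/2\}}\,\mathbb E\|X_1\|^s.
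$$

**Lemma C.2** (Maurer, 2003). *For i.i.d. $X_i\ge0$ with mean $1$, we have $\mathbb P(\frac1n\sum_iX_i\le\frac12)\le\exp(-n/(8\mathbb EX_1^2))$.*

**Lemma C.3** (Gordon, 1941; Sampford, 1953). *The function $h=\phi/(1-\Phi)$ satisfies $0<h'<1$, $h(0)<1$, and $v<h(v)<v+1/v$ for $v>0$. The law $\mathsf N(\beta,1)$ conditioned on $(-\infty,b]$ has mean $\beta-h(\beta-b)$ and variance at most $1$.*

**Lemma C.4** (Morrey's inequality). *If $U\subset\mathbb R^n$ is a closed unit ball, $s>n$ and $G\in C^1(U)$, then $\sup_U\|G\|^s\le C\int_U(\|G\|^s+\|\nabla G\|^s)$.*

## D Training procedure

### D.1 Notations

For i.i.d. scalars $g_1,\dots,g_n\sim\mathsf N(0,1)$ and $\beta\ge0$, define

$$
\mathsf G_\beta[\psi]=\frac{\sum_i\psi(g_i)e^{\beta g_i}}{\sum_ie^{\beta g_i}},\qquad F_n(\beta)=\log\Big(\frac1n\sum_ie^{\beta g_i}\Big).
$$

Then $F_n'(\beta)=\mathsf G_\beta[g]$, which is nondecreasing in $\beta$. Let $b_n=\sqrt{2\log n}$ and $m_n(\beta)=\beta-h(\beta-b_n)$. By Lemma C.3, for $1\le n\le N$,

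$$
|m_n(\beta)-\min\{\beta,b_n\}|\le1,\qquad|m_N(\beta)-m_n(\beta)|\le b_N-b_n\le\frac{2\log(N/n)}{b_N}. \tag{6}
$$

### D.2 Lemmas

**Lemma D.1.**

(a) *For every $s\ge1$, $\ \sup_{n\ge1,\,\beta\ge0}\mathbb E\,\mathsf G_\beta[|g-m_n(\beta)|^s]<\infty$.*

(b) *$\sup_{\beta\ge0}\mathbb E|F_n'(\beta)-m_n(\beta)|\to0$ as $n\to\infty$.*

*Proof.* The case $n=1$ follows from (6). Let $n\ge2$, $b=b_n>1$ and $g^*=\max_ig_i$. A union bound gives

$$
\mathbb P(g^*>b+t)\le e^{-bt}/b\qquad(t\ge0). \tag{7}
$$

Put $w_i=e^{\beta g_i-\beta^2/2}$ and $v_i=w_i1\{g_i\le b\}/\Phi(b-\beta)$. Both have mean $1$. For each fixed $J\ge0$, we claim that

$$
\frac{\mathbb Ev_1^2}{n}=\frac{e^{\beta^2-b^2/2}\,\Phi(b-2\beta)}{\Phi(b-\beta)^2}\le\frac{C_J}{b}\qquad(0\le\beta\le b+J). \tag{8}
$$

The denominator is at least $\Phi(-J)^2$. If $\beta\le0.6b$, the numerator is at most $e^{-0.14b^2}$. Otherwise $2\beta-b\ge b/5$, and the inequality $\Phi(-x)\le\phi(x)/x$ bounds the numerator by $2e^{-(b-\beta)^2}/b$. This proves (8).

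(a) By (6), we may centre at $\min\{\beta,b\}$. First let $\beta\le b$. Then $w_i\ge v_i/2$, so Lemma C.2 and (8) give $\mathbb P(\frac1n\sum_iw_i\le\frac14)\le e^{-b/C}$. Outside this event,

$$
\mathsf G_\beta[|g-\beta|^s]\le\frac4n\sum_iw_i|g_i-\beta|^s,
$$

and the right side has mean $4\mathbb E|g_1|^s$. On the event, use the bound $(b+\max_i|g_i|)^s$, whose $L^2$ norm is at most $C_sb^s$. By Cauchy–Schwarz, this part contributes at most $C_sb^se^{-b/(2C)}$, which is bounded.

For $\beta>b$, the Gibbs average of a nonincreasing function is nonincreasing in $\beta$, because its derivative is a covariance with $g$. Therefore

$$
\mathsf G_\beta[|g-b|^s]\le\mathsf G_b[(b-g)_+^s]+(g^*-b)_+^s.
$$

The first case and (7) bound the mean of the right side.

(b) Fix $J>0$, let $\beta\le b+J$, and write $m=m_n(\beta)$. On $\{g^*\le b\}$,

$$
F_n'(\beta)-m=\frac{\frac1n\sum_iv_i(g_i-m)}{\frac1n\sum_iv_i}.
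$$

By (8), the denominator tends to $1$ in $L^2$, uniformly in $\beta$. Reweighting the law of $g_1$ by $v_1$ gives the conditioned Gaussian of Lemma C.3. Hence $\mathbb E[v_1(g_1-m)]=0$ and $\mathbb E[v_1(g_1-m)^2]\le1$. Split each summand at $|g_i-m|=H$ and centre both parts. This gives

$$
\mathbb E\Big|\frac1n\sum_iv_i(g_i-m)\Big|\le H\sqrt{C_J/b}+2/H.
$$

Take $H=b^{1/4}$. Together with (7), this shows that $F_n'(\beta)-m\to0$ in probability, uniformly over $\beta\le b+J$. Part (a) upgrades this to uniform convergence in $L^1$.

For $\beta>b+J$, we have $F_n'(b+J)\le F_n'(\beta)\le g^*$ and $b-1/J\le m_n(b+J)\le m_n(\beta)\le b$. Thus

$$
|F_n'(\beta)-m_n(\beta)|\le|F_n'(b+J)-m_n(b+J)|+(g^*-b)_++1/J.
$$

Take expectations, let $n\to\infty$, and then let $J\to\infty$. ∎

**Lemma D.2.** *The variables $f(0)$ and $\|\nabla^jf(\Theta)\|$, $j=1,2,3$, have bounded moments.*

*Proof.* We have $f(0)=1_{\mathcal A}\log(N/N_y)$, which is covered by Appendix B.

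For the derivatives, condition on $\mathcal F$ and the labels, and work on $\mathcal A$. Let $\omega=\theta/\beta$, or any unit vector if $\beta=0$. Let $\mathsf G_k$ average over $i\in I_k$ with weights proportional to $e^{g_i^\top\theta}$. The components of the $g_i$ orthogonal to $\omega$ are independent of these weights. By Lemma D.1(a) and (6), the conditional mean of $\mathsf G_k[\|g-m_N(\beta)\omega\|^s]$ is therefore at most $C_s(1+\log(N/N_k))^s$.

Fix a unit direction $D=(D_W,D_K)$ and put $\vartheta=\Lambda^{1/2}D_Wq/\rho$. By (5),

$$
\partial_Dz_k\equiv u_k(D)+\rho\,\vartheta^\top\mathsf G_k[g-m_N(\beta)\omega]-\tfrac\lambda2\langle D_W,\Gamma_k\rangle.
$$

Also, $\partial_D^2z_k$ and $\partial_D^3z_k$ are $\rho$ times the second and third central moments of $g^\top\vartheta$ under $\mathsf G_k$. Since $\|\vartheta\|\le C\|q\|$, Jensen's and Hölder's inequalities show that $\mathrm{osc}(\partial_D^jz)$ has bounded moments on $\mathcal A$ for $j\le3$. The chain rule gives the same for $\partial_D^jf$, and polarization gives the claim. ∎

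For fixed $N$, the derivatives of $f$ are bounded by polynomials in the data, uniformly in $\Theta$. We may therefore differentiate $L$ under the expectation.

**Lemma D.3.** *The Hessian of $\widetilde L$ is positive definite on $\mathcal H$, and $\widetilde L(\Theta)\ge a\|\Theta\|-C$ for some $a>0$. Hence $\widetilde L$ has a unique minimizer $\widetilde\Theta$. Under Assumption 3.3, $\widetilde\Theta=(\Lambda^{-1},0)$.*

*Proof.* Suppose that $D\in\mathcal H$ and $\mathrm{osc}(u(D))=0$ almost surely. Given the task, $q$ has a positive density. Hence, almost surely,

$$
D_W^\top(\mu_k-\mu_j)+D_K^\top(\mathbf e_k-\mathbf e_j)=0\quad\text{for all }j,k.
$$

Since $\mathrm{Cov}(\mu_1-\mu_2)\succ0$, this forces $D_W=0$. The rows of $D_K$ are then equal and sum to zero, so $D=0$.

Thus, for $D\ne0$, the vector $u(D)$ is nonconstant with positive probability. The second derivative $\partial_D^2\widetilde L$ is the expected variance of $u_k(D)$ under a positive distribution on $k$, so it is positive.

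Every label has positive probability given $\mathcal F$, so also $\mathbb E[\max_ku_k(D)-u_y(D)]>0$. This expression is continuous and positively homogeneous in $D$, so it is at least $a\|D\|$ for some $a>0$. The growth bound now follows from $\ell(\log\pi+u,y)\ge\max_ku_k-u_y+\log\pi_{\min}$.

Finally, under Assumption 3.3, (2) gives $p=\mathrm{softmax}(\log\pi+u(\Lambda^{-1},0))$. So $\nabla\widetilde L$ vanishes at $(\Lambda^{-1},0)$. ∎

**Lemma D.4.** *There is a sequence $\epsilon_N\to0$ such that, for all $\Theta$,*

$$
|L(\Theta)-\widetilde L(\Theta)|\le\epsilon_N(1+\|\Theta\|),\qquad\langle\nabla L(\Theta),\Theta\rangle\ge L(\Theta)-L(0)-\epsilon_N\|\Theta\|.
$$

*Moreover, $\nabla L\to\nabla\widetilde L$ and $\nabla^2L\to\nabla^2\widetilde L$ uniformly on compact sets.*

*Proof.* Let $Z(t)=z(t\Theta)$, and form $F_{N_k}$ from the scalars $g_i^\top\omega$, $i\in I_k$. By (5),

$$
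Z_k'(t)-u_k(\Theta)\equiv\rho\beta\big(F_{N_k}'(t\beta)-m_N(t\beta)\big)-\tfrac\lambda2\langle W,\Gamma_k\rangle.
$$

We have $\rho\beta\le C\|q\|\|\Theta\|$. Lemma D.1, (6) and the estimates in Appendix B therefore give

$$
\mathbb E\big[1_{\mathcal A}\,\mathrm{osc}(Z'(t)-u(\Theta))\big]\le o(1)\|\Theta\|, \tag{9}
$$

where $o(1)$ is uniform in $\Theta$ and $t\in[0,1]$. Integrating in $t$ gives the same bound for $Z(1)-Z(0)-u(\Theta)$.

Since $Z_k(0)=\log(N_k/N)$, it follows that $\mathbb E[1_{\mathcal A}\mathrm{osc}(z(\Theta)-\log\pi-u(\Theta))]\le o(1)(1+\|\Theta\|)$. The event $\mathcal A^c$ contributes at most $o(1)(1+\|\Theta\|)$ to $\widetilde L$. This proves the first inequality.

Convexity of $\ell$ in the logits gives, for each prompt,

$$
\langle\nabla f(\Theta),\Theta\rangle\ge f(\Theta)-f(0)-1_{\mathcal A}\,\mathrm{osc}\big(Z'(1)-Z(1)+Z(0)\big). \tag{10}
$$

By (9) and its integrated form, the last term has mean at most $o(1)\|\Theta\|$. This proves the second inequality.

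Finally, $L\to\widetilde L$ pointwise, and the first three derivatives of $L$ are uniformly bounded by Lemma D.2. The Arzelà–Ascoli theorem gives convergence in $C^2$ on compact sets. ∎

**Lemma D.5.** *There is a constant $C_0$ with the following property. Fix $R>0$ and $0<\epsilon\le a/4$. For all large $N$ and all $B\ge\log N$, with probability at least $1-C_\epsilon/B$:*

(i) *For all $\Theta$, $\ \langle\nabla\widehat L(\Theta),\Theta\rangle\ge\frac a2\|\Theta\|-C_0$ and $\|\nabla\widehat L(\Theta)\|^2\le C_0(1+\|\Theta\|)$.*

(ii) *For $\|\Theta\|\le R$, the gradient and Hessian of $\widehat L$ are within $2\epsilon$ of those of $\widetilde L$.*

*Proof.* For $B=\infty$, this follows from Lemmas D.2–D.4. Let $B<\infty$, and put $G=\nabla\widehat L-\nabla L$, $n=\dim\mathcal H$, $s=4n+2$ and $R_N=\log^2N$.

*Inside radius $R_N$.* Lemmas C.1 and D.2 give $\mathbb E\|\nabla^jG(\Theta)\|^s\le CB^{-s/2}$ for $j=0,1,2$. By Lemma C.4, every unit ball $U$ satisfies $\mathbb E\sup_U(\|G\|+\|\nabla G\|)^s\le CB^{-s/2}$. The ball of radius $R_N$ is covered by $C(\log N)^{2n}\le CB^{2n}$ unit balls. By Markov's inequality and a union bound, with probability at least $1-C_\epsilon/B$,

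$$
\|G(\Theta)\|+\|\nabla G(\Theta)\|\le\epsilon\qquad\text{for all }\|\Theta\|\le R_N. \tag{11}
$$

Together with Lemmas D.2–D.4, this proves (ii), and also (i) for $\|\Theta\|\le R_N$.

*Outside radius $R_N$.* By (1), $\sup_\Theta\|\nabla f\|\le C(1+\|q\|^2+\max_i\|x_i\|^2)$, and the right side has $L^2$ norm $O(\log N)$. By Chebyshev's inequality, $\sup_\Theta\|\nabla\widehat L\|\le C\log N$ with probability at least $1-C/B$. This gives the second part of (i) for $\|\Theta\|\ge R_N$.

For the first part, note that $\beta F_{N_k}'(\beta)-F_{N_k}(\beta)$ is the relative entropy of the Gibbs weights with respect to uniform weights. It therefore lies in $[0,\log N]$. The other terms in (5) are affine in $\Theta$, so the oscillation in (10) is at most $\rho\log N$ for every prompt.

Fix a unit direction $D$ and set $\chi(t)=\widehat L(tD)-\widehat L(0)-\rho\log N$. Averaging (10) over the prompts gives $t\chi'(t)\ge\chi(t)$. Hence $\chi(t)/t$ is nondecreasing on $t>0$. By (11) and Lemmas D.3 and D.4,

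$$
\chi(R_N)\ge(a-\epsilon_N-\epsilon)R_N-C-\rho\log N\ge aR_N/2
$$

for large $N$. So $\chi'(t)\ge\chi(t)/t\ge a/2$ for all $t\ge R_N$, which completes (i). ∎

The last lemma estimates the bias. It allows a weight $V$, which we need in Appendix E.

**Lemma D.6.** *Let Assumption 3.3 hold, and evaluate all quantities at $\widetilde\Theta$. Let $X$ be either $1_{\mathcal A}\mathrm{KL}(p\|\widehat y)$ or $1_{\mathcal A}\langle\widehat y-p,\partial_Dz\rangle$ for a unit direction $D$. Let $\gamma\in(0,1]$, and let $V\ge0$ be a fixed $\mathcal F$-measurable variable with all moments finite. If $\mathbb E[1\{V>0\}e^{t\beta^2/2}]<\infty$ for some $t>\gamma(1+\gamma)$, then*

$$
\mathbb E\big[V\,|\mathbb E[X\mid\mathcal F]|\big]=O(N^{-\gamma}).
$$

*Proof.* Let $T_i$ be the vector whose $k$-th block is

$$
\frac{1\{y_i=k\}}{\pi_k}\big(1,\ w_i,\ w_i(g_i-\theta),\ x_ix_i^\top-\mu_k\mu_k^\top-\Lambda\big).
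$$

Given $\mathcal F$, the $T_i$ are i.i.d. and each block has mean $(1,1,0,0)$. Let $(t_{k1},t_{k2},t_{k3},t_{k4})$ be the blocks of their average, and let $S$ be this average minus its conditional mean.

Put $P=1+\|q\|+\|\mu\|$. Completing the square gives $\mathbb E[\|T_1\|^s\mid\mathcal F]\le C_sP^se^{s(s-1)\beta^2/2}$. By Lemma C.1,

$$
\mathbb E[\|S\|^s\mid\mathcal F]\le C_sN^{-\min\{s-1,\,s/2\}}P^se^{s(s-1)\beta^2/2}. \tag{12}
$$

*On the event $\mathcal G=\{\|S\|\le\frac12\}$.* Here $t_{k1},t_{k2}\in[\frac12,\frac32]$, so $\mathcal G\subset\mathcal A$. By (5), $\widehat y=\mathrm{softmax}(\log p+\xi)$, where

$$
\xi_k=\log t_{k1}+\rho\log\frac{t_{k2}}{t_{k1}}-\frac\lambda2\Big\langle\Lambda^{-1},\frac{t_{k4}}{t_{k1}}\Big\rangle,
$$

and

$$
\partial_Dz_k\equiv u_k(D)+\Big\langle\Lambda^{1/2}D_Wq,\frac{t_{k3}}{t_{k2}}\Big\rangle-\frac\lambda2\Big\langle D_W,\frac{t_{k4}}{t_{k1}}\Big\rangle.
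$$

So $X=\psi(S)$ on $\mathcal G$, for a function $\psi$ determined by $\mathcal F$. It satisfies $\psi(0)=0$, and its first two derivatives are bounded by $CP^2$ on the ball of radius $\frac12$. Since $\mathbb E[S1_{\mathcal G}\mid\mathcal F]=-\mathbb E[S1_{\mathcal G^c}\mid\mathcal F]$, Taylor's formula gives

$$
|\mathbb E[X1_{\mathcal G}\mid\mathcal F]|\le CP^2\,\mathbb E\big[\|S\|1_{\mathcal G^c}+\|S\|^21_{\mathcal G}\mid\mathcal F\big]\le CP^2\,\mathbb E[\|S\|^{1+\gamma}\mid\mathcal F].
$$

Multiply by $V$, use (12) with $s=1+\gamma$, and take expectations. The result is $O(N^{-\gamma})$, because the strict inequality $t>\gamma(1+\gamma)$ lets Hölder's inequality absorb $V$ and the powers of $P$.

*On $\mathcal G^c$.* Choose $s>1+\gamma$ with $s(s-1)<t$. Markov's inequality and (12) give $\mathbb P(\mathcal G^c,V>0)=O(N^{-\gamma'})$, where $\gamma'=\min\{s-1,s/2\}>\gamma$.

The first choice of $X$ lies between $0$ and the average of $f(\widetilde\Theta)$ over $y\sim p$. The second is the average of $\partial_Df(\widetilde\Theta)$ over $y\sim p$. Both have bounded moments by Lemma D.2, integrating $\nabla f$ from $0$ to $\widetilde\Theta$ in the first case. Hölder's inequality now gives

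$$
\mathbb E[V|X|1_{\mathcal G^c}]\le C\,\mathbb P(\mathcal G^c,V>0)^{\gamma/\gamma'}=O(N^{-\gamma}).\qquad∎
$$

### D.3 Proof of Theorem 3.4

*Proof.* Put $r_*=\|\widetilde\Theta\|+1$. Choose $R\ge r_*+1$ so large that

$$
\tfrac a2x-C_0-r_*\sqrt{C_0(1+x)}\ge\tfrac a4(x+r_*)\qquad\text{for all }x\ge R. \tag{13}
$$

By Lemma D.3, there is $\alpha\in(0,a/4]$ with $\nabla^2\widetilde L\succeq2\alpha I$ on $\{\|\Theta\|\le R\}$. Apply Lemma D.5 with this $R$ and $\epsilon=\alpha/4$. This determines $N_0$ and the event $\mathcal E$, on which we now work.

*The stationary point.* The loss $\widehat L$ is $\alpha$-strongly convex on the ball of radius $R$, and $\|\nabla\widehat L(\widetilde\Theta)\|\le\alpha/2$. Its outward derivative on the unit sphere around $\widetilde\Theta$ is therefore positive. So it has a stationary point $\Theta^*$ inside that sphere, and strong convexity gives

$$
\|\Theta^*-\widetilde\Theta\|\le\|\nabla\widehat L(\widetilde\Theta)\|/\alpha. \tag{14}
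$$

*Two global inequalities.* Write $r=\|\Theta-\Theta^*\|$. We claim that, for all $\Theta$ and some constant $C_1\ge\alpha^2$,

$$
\langle\nabla\widehat L(\Theta),\Theta-\Theta^*\rangle\ge\alpha\min\{r^2,r\},\qquad\|\nabla\widehat L(\Theta)\|^2\le C_1\min\{r^2,r\}. \tag{15}
$$

The first inequality follows from strong convexity when $\|\Theta\|\le R$. Otherwise it follows from Lemma D.5(i), (13) and $\|\Theta^*\|\le r_*$. The second follows from the Hessian bound in Lemma D.5(ii) when $r\le1$, and from Lemma D.5(i) when $r\ge1$.

By (15), $\widehat L$ has positive derivative along every ray from $\Theta^*$. So $\Theta^*$ is the only stationary point and is the global minimizer.

*Part 1.* Let $\eta_0=\alpha/C_1$ and $r_t=\|\Theta^t-\Theta^*\|$. Expanding the square and using (15), we get, for $\eta\le\eta_0$,

$$
r_{t+1}^2\le r_t^2-\eta\alpha\min\{r_t^2,r_t\}.
$$

Hence $r_t\le r_0$ and $r_{t+1}^2\le(1-1/\kappa)r_t^2$. More precisely, $r_{t+1}\le r_t-\eta\alpha/2$ while $r_t\ge1$, and $r_{t+1}\le e^{-\eta\alpha/2}r_t$ afterwards. This gives both claims of part 1.

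*Part 2.* At $\widetilde\Theta=(\Lambda^{-1},0)$, we have $\beta^2=q^\top\Lambda^{-1}q/\rho^2$. By (3), Lemma D.6 applies with $V=1$ whenever $\gamma<\gamma_*$. It gives $\|\nabla L(\widetilde\Theta)\|=O(N^{-\gamma})$. Lemma D.2 gives $\mathbb E\|\nabla\widehat L(\widetilde\Theta)-\nabla L(\widetilde\Theta)\|=O(B^{-1/2})$. Substituting both bounds into (14) finishes the proof. ∎

## E Sharpness of the exponent

*Proof of Theorem 3.5.* Write $\gamma=\gamma_*\in(0,1)$ and evaluate all quantities at $\widetilde\Theta$. Put $\bar q=\Lambda^{-1/2}q$ and $\bar\mu_k=\Lambda^{-1/2}\mu_k$, and let $\sigma$ be the common norm of the $\bar\mu_k$. Then $\|\bar q\|=\rho\beta$. On $\mathcal A$,

$$
\widehat y=\mathrm{softmax}(\log p+\xi),\qquad\xi_k=\log(cN_k/N)+\rho\log\bar w_k.
$$

Define $\delta(q)=\mathbb E[1_{\mathcal A}\mathrm{KL}(p\|\widehat y)\mid\mathcal F]\ge0$, leaving its dependence on the task implicit.

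**Step 1: $\mathbb E\delta(q)=N^{-\gamma+o(1)}$.** Lemma D.6 gives the upper bound. For the lower bound, let $\beta_N^2=2\log N/(1+2\gamma)$, so that $e^{O(\beta_N)}=N^{o(1)}$. For a large constant $C$, consider the event

$$
\mathcal Q=\big\{\beta\in[\beta_N,\beta_N+1],\ \min_kp_k\ge e^{-C\beta_N}\big\}\in\mathcal F.
$$

We claim that

$$
\mathbb P(\mathcal Q)\ge e^{-\nu\rho^2\beta_N^2/2-O(\beta_N)}=N^{-\gamma(1+\gamma)/(1+2\gamma)-o(1)}. \tag{16}
$$

For bounded means, the first condition in $\mathcal Q$ implies the second, and (16) follows from the Gaussian density.

In the rotation model, restrict to $y=1$. Then $\bar q\sim\mathsf N(0,I_d+\Lambda^{-1})$, whose largest variance is $1/\nu$. Integrating over a ball of radius $\rho/2$ centred on a top eigendirection, at distance $\rho(\beta_N+\frac12)$ from the origin, gives the required probability for the first condition. Discarding the event that $\sigma$ exceeds a large multiple of $\beta_N$ removes a negligible part of this probability. Given $y=1$, $q$ and $\mu_1$, the other $\bar\mu_k$ are independent and uniform on the sphere of radius $\sigma$. With probability at least $\beta_N^{-O(1)}$, they all lie within distance $1$ of $\bar\mu_1$, and then the second condition holds. This proves (16).

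Now condition on $\mathcal F$ within $\mathcal Q$, and on labels for which all $N_k\in[N/(2c),2N/c]$. Such labels have probability tending to $1$. The probability that some $i\in I_1$ has $g_i^\top\theta/\beta\ge(1+\gamma)\beta+1$ is at least

$$
\tfrac12\min\big\{1,\ N_1\Phi(-(1+\gamma)\beta-1)\big\}\ge N^{-\gamma^2/(1+2\gamma)-o(1)}. \tag{17}
$$

Such an example has $w_i\ge e^{(1+2\gamma)\beta^2/2+\beta}\ge Ne^\beta$, so $\bar w_1\ge e^\beta$. Independently, $\bar w_2\le2$ with probability at least $\frac12$, by Markov's inequality.

When both events occur and $N$ is large, $\xi_1-\xi_2\ge\log4$. Then $\widehat y_1\ge2p_1$ or $\widehat y_2\le p_2/2$, and Pinsker's inequality gives $\mathrm{KL}(p\|\widehat y)\ge N^{-o(1)}$. The exponents in (16) and (17) add up to $-\gamma$, which completes Step 1.

**Step 2: a formula for the radial derivative.** The classes are balanced, so $\xi$ is exchangeable given $\mathcal F$ and $\mathcal A$. Therefore

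$$
\mathbb E\big[1_{\mathcal A}(\ell(z,k)+\log p_k)\mid\mathcal F\big]=\mathbb E\Big[1_{\mathcal A}\Big(\log\sum_jp_je^{\xi_j}-\xi_k\Big)\Bigm|\mathcal F\Big]
$$

does not depend on $k$. Averaging over $k\sim p$ shows that it equals $\delta(q)$.

Since $\lambda=0$, multiplying $\Theta$ by $t$ has the same effect on $z$ and $u$ as multiplying $q$ by $t$. Also, $\mathcal A$ is independent of $\mathcal F$ and $y$. Hence

$$
L(t\widetilde\Theta)-\mathbb P(\mathcal A)\widetilde L(t\widetilde\Theta)=\mathbb E\,\delta(tq). \tag{18}
$$

Given the task, let $\varphi$ be the density of $\bar q$. Then $t\bar q$ has density $t^{-d}\varphi(\cdot/t)$, and $-\nabla\log\varphi(\bar q)=\bar q-\sum_kp_k\bar\mu_k$. Differentiate (18) at $t=1$ through this density. This is justified because, for fixed $N$, $\delta$ is bounded by a polynomial in $\|q\|$ and $\|\mu\|$. Since $\nabla\widetilde L(\widetilde\Theta)=0$, we obtain

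$$
\langle\nabla L(\widetilde\Theta),\widetilde\Theta\rangle=\mathbb E[\Omega\,\delta(q)],\qquad\Omega=\|\bar q\|^2-d-\sum_kp_k\bar\mu_k^\top\bar q.
$$

**Step 3: conclusion.** Outside the event $\mathcal Q'=\{\|\bar q\|\le\sigma+d+1\}$, we have $\Omega\ge\|\bar q\|(\|\bar q\|-\sigma)-d\ge1$.

The expectation $\mathbb E[1_{\mathcal Q'}e^{t\beta^2/2}]$ is finite for all $t$ when the means are bounded, and for $t<\rho^2/\|\Lambda^{-1}\|_{\rm op}$ in the rotation model. Both ranges extend beyond $\nu\rho^2=\gamma(1+\gamma)$. So Lemma D.6 applies to $V=1_{\mathcal Q'}|\Omega-1|$ with some exponent $\gamma'\in(\gamma,1]$. Thus

$$
\langle\nabla L(\widetilde\Theta),\widetilde\Theta\rangle\ge\mathbb E\delta(q)-O(N^{-\gamma'})=N^{-\gamma+o(1)}.
$$

By Lemma D.2, $\|\nabla L(\widetilde\Theta)\|\le C\|\Theta^*-\widetilde\Theta\|$. This gives the lower bound on the distance, and Theorem 3.4 gives the upper bound.

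For the loss, note that $\widetilde L(\widetilde\Theta)=\mathbb E[-\log p_y]$. By (18) and Step 1, $L(\widetilde\Theta)-\widetilde L(\widetilde\Theta)=N^{-\gamma+o(1)}$. Finally, $0\le L(\widetilde\Theta)-L(\Theta^*)\le C\|\Theta^*-\widetilde\Theta\|^2=N^{-2\gamma+o(1)}$, which is of smaller order. ∎

## F In-context inference

*Proof of Theorem 3.7.* In this proof, constants depend only on the quantities listed in the theorem. We write $M_k$ for the class counts of the test prompt.

Let $r=\|\Theta-(\Lambda^{-1},0)\|$. Since $\mathrm{TV}\le1$, we may assume that $r\le1/\|\Lambda\|_{\rm op}$. Then $x^\top Wx\ge0$ for all $x$, and $\beta$ and all $|u_k(\Theta)|$ are at most $C$.

Put $p'=\mathrm{softmax}(\log\pi+u(\Theta))$, so that $p'_k\le C\pi_k$. The derivative of the softmax in a direction $v$ has $\ell_1$ norm at most $\mathrm{osc}(v)$. Together with (2), this gives $\mathrm{TV}(p',p)\le Cr$.

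By (5), $\widehat y=v/\|v\|_1$, where

$$
v_k=p'_k\,\frac{M_k}{M\pi_k}\,Q_k,\qquad Q_k=\bar w_k^{\,\rho}\,e^{-\lambda\langle W,\Gamma_k\rangle/2},
$$

and we set $Q_k=1$ if $M_k=0$. Since $\|\widehat y-v\|_1=|1-\|v\|_1|\le\|v-p'\|_1$,

$$
\mathrm{TV}(\widehat y,p')\le\|v-p'\|_1\le C\sum_k\Big(\Big|\frac{M_k}M-\pi_k\Big|+\frac{M_k}M|Q_k-1|\Big).
$$

Condition on $M_k\ge1$ and on its value. Because $x^\top Wx\ge0$, we have $-\langle W,\Gamma_k\rangle\le\mu_k^\top W\mu_k+\langle W,\Lambda\rangle\le C$. Hence

$$
|Q_k-1|\le C|\bar w_k-1|(1+\bar w_k)^\rho+C\|\Gamma_k\|.
$$

The variable $\bar w_k$ has mean $1$ and variance $(e^{\beta^2}-1)/M_k$. By Jensen's inequality, its moment of order $2\rho$ is bounded. Cauchy–Schwarz and the bound on $\Gamma_k$ in Appendix B then give $\mathbb E[|Q_k-1|\mid M_k]\le C/\sqrt{M_k}$. Therefore

$$
\mathbb E\,\mathrm{TV}(\widehat y,p')\le C\sum_k\Big(\sqrt{\frac{\pi_k}M}+\frac{\mathbb E\sqrt{M_k}}M\Big)\le2C\sum_k\sqrt{\frac{\pi_k}M}\le2C\sqrt{\frac cM}.
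$$

Adding $\mathrm{TV}(p',p)\le Cr$ proves the theorem. ∎
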